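# Better Guesses, Worse Regret: Tight Worst-Case Rates for Optimistic-AMSGrad on the Cube

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimistic-AMSGrad combines momentum, a guess of the next gradient, and step sizes normalized by past guessing errors. Its regret analysis covers only the momentum parameter $\beta_1=0$. We determine its worst-case regret, up to constant factors, for every fixed $\beta_1\in[0,1)$. The domain is a cube, the gradients are bounded, and the guess is polynomial extrapolation from $r$ past gradients.

With learning rate $\eta/\sqrt t$ and stabilizer $\epsilon\le T^{-3/2}$, the regret per coordinate is $\Theta(T^{1-1/(2r+2)})$ for $\beta_1>1/3$ and $\Theta(T^{1-1/(r+1)})$ for $\beta_1=1/3$. For $0<\beta_1<1/3$, it is $\Theta(\sqrt T)$ up to $r=5$ and $\Theta(T^{1-3/(2r-4)})$ from $r=6$ on. Thus, for any positive momentum, the exponent tends to one as the order of the predictor grows. We also give the tight dependence on $\epsilon\in(0,1]$. The lower bounds hold for all predictors of at least the same order, including nonlinear ones.

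## 1 Introduction

The ICLR 2020 submission on Optimistic-AMSGrad, cited below as [OA], makes two changes to AMSGrad (Reddi et al. (2018)). It takes an extra step along a guess $m_t$ of the gradient $g_t$, and it builds its second moment from $(g_t-m_t)^2$ in place of $g_t^2$. For $\beta_1=0$, [OA] proves a regret bound that improves with the guesses. Its experiments use $\beta_1=0.9$. It suggests extending the analysis to all $\beta_1\in[0,1)$, and it proposes better predictors as future work.

There is reason to expect such an extension. AMSGrad has $O(\sqrt T)$ regret with constant momentum $\beta_1<\sqrt{\beta_2}$, uniformly over small stabilizers (Alacaoglu et al. (2020)).

We show that the two suggestions conflict. A good predictor makes the steps large whenever the gradients vary slowly. Momentum then introduces a lag that the guessing error does not measure. We compute the resulting worst-case regret on the cube, with matching upper and lower bounds. Positive momentum falls into three regimes, each with its own mechanism and exponent. In particular, the bound of [OA] does not extend to any $\beta_1>0$, even up to a constant factor.

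## 2 Preliminaries

Operations on vectors are coordinatewise. We write $\Delta q_t=q_t-q_{t-1}$ and $(s)_+=\max(s,0)$. Gradients and their moving averages are zero for $t\le0$.

### 2.1 Online learning

In round $t$, the learner plays $w_t\in\mathcal K=[-1,1]^d$. It then receives a convex loss $\ell_t$ with gradient $g_t=\nabla\ell_t(w_t)$, where $\|g_t\|_\infty\le1$. Its regret is
$$\mathrm{Regret}_T=\sum_{t=1}^T\ell_t(w_t)-\min_{u\in\mathcal K}\sum_{t=1}^T\ell_t(u).$$

### 2.2 Optimistic-AMSGrad

Write $\beta=\beta_1$ and $e_t=g_t-m_t$, and let $x_t$ denote the auxiliary point $w_{t+1/2}$ of [OA]. Let $\beta_2\in[0,1)$ and $\epsilon\in(0,1]$. Start from $x_0=0$, $m_1=0$ and $v_0=\hat v_0=\epsilon\mathbf 1$. Algorithm 2 of [OA] is
$$
\begin{aligned}
h_t&=\beta\theta_{t-2}+(1-\beta)m_t,& w_t&=\Pi_{\mathcal K}[x_{t-1}-b_th_t],\\
\theta_t&=\beta\theta_{t-1}+(1-\beta)g_t,& x_t&=\Pi_{\mathcal K}[x_{t-1}-a_t\theta_t],\\
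v_t&=\beta_2v_{t-1}+(1-\beta_2)e_t^2,&\hat v_t&=\max(\hat v_{t-1},v_t),
\end{aligned}\tag{1}
$$
where $E_t=\sqrt{\hat v_t}$, $a_t=\eta_t/E_t$ and $b_t=\eta_t/E_{t-1}$.

We take $\eta_t=\eta t^{-\alpha}$ with fixed $\eta>0$ and $\alpha\in[1/2,1)$. Then $b_t\ge a_t\ge b_{t+1}$. With $\kappa=\beta/(1-\beta)$,
$$g_t=\theta_t+\kappa\Delta\theta_t,\qquad h_t=\theta_t-\beta\Delta\theta_{t-1}-(1-\beta)e_t.\tag{2}$$

### 2.3 The order of a predictor

Fix an integer $r\ge1$ and a constant $\Gamma$. A predictor has *order at least $r$* if
$$\|e_t\|_\infty\le\Gamma\max_{s\le t}\|\Delta^rg_s\|_\infty\quad\text{for all }t.\tag{3}$$
It has *order at most $r$* if
$$|\Delta^rg_t[i]|\le\Gamma\max_{s\le t}|e_s[i]|\quad\text{for all }t,i.\tag{4}$$
Polynomial extrapolation, $m_t=\sum_{l=1}^r(-1)^{l+1}\binom rl g_{t-l}$, has $e_t=\Delta^rg_t$ and satisfies both conditions.

The constants $c,C,T_0$, and those in $\lesssim$ and $\asymp$, depend only on $\beta,\beta_2,\eta,\alpha,r,\Gamma$. They do not depend on $T$, $d$ or $\epsilon$.

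## 3 The regret of Optimistic-AMSGrad

For $\beta>0$, define
$$(j,k)=\begin{cases}(5,3)&0<\beta<1/3,\\(1,2)&\beta=1/3,\\(0,1)&\beta>1/3.\end{cases}$$
If $\beta=0$ or $r\le j$, set $\Lambda_T=T^\alpha$. Otherwise set
$$\Lambda_T=T^\alpha+T^{1-\alpha}N_T^{\,r-j},\qquad N_T=\min\big\{T^{\alpha/(r+k-j)},\ \epsilon^{-1/(2r)}\big\}.$$

### 3.1 Theoretical analysis

Both theorems are in the setting of Section 2. Their proofs are in Appendices B and C.

**Theorem 1.** *Suppose the predictor has order at least $r$ on linear losses. For every $T\ge T_0$ there is a sequence of linear losses, fixed in advance, on which $\mathrm{Regret}_T\ge c\,d\,\Lambda_T$.*

**Theorem 2.** *Suppose $\|m_t\|_\infty\le\Gamma$ and, if $\beta>0$, that the predictor has order at most $r$. Then $\mathrm{Regret}_T\le C\,d\,\Lambda_T$ on every sequence of convex losses.*

**Corollary 1.** *Use polynomial extrapolation of order $r$, with $\eta_t=\eta/\sqrt t$ and $\epsilon\le T^{-3/2}$. The worst-case regret is $\Theta(dT^\gamma)$, with $\gamma$ as follows.*

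| Momentum | $\gamma$ | $r=1$ | $r=2$ | $r=5$ | $r=6$ |
|---|---|---|---|---|---|
| $\beta=0$ | $1/2$ | 1/2 | 1/2 | 1/2 | 1/2 |
| $0<\beta<1/3$ | $1-\frac{3}{2\max(r,5)-4}$ | 1/2 | 1/2 | 1/2 | 5/8 |
| $\beta=1/3$ | $1-\frac1{r+1}$ | 1/2 | 2/3 | 5/6 | 6/7 |
| $\beta>1/3$ | $1-\frac1{2r+2}$ | 3/4 | 5/6 | 11/12 | 13/14 |

### 3.2 Consequences

**The bound of [OA] needs $\beta_1=0$.** Fix any $\beta>0$, and take $r=6$, $\alpha=1/2$ and $\epsilon=T^{-r/(r+k-j)}$. On the instance of Appendix B.3, $|e_t|\lesssim\sqrt\epsilon\asymp E_t$ in every round. The right-hand side of Theorem 1 of [OA] is therefore $O(d\sqrt T)$, while the regret is $\Omega(dT^{5/8})$.

**A fixed stabilizer moves the loss into the constant.** For $\beta>0$, $r>j$, $\alpha=1/2$, fixed $\epsilon$ and large $T$, the rate is $d\sqrt T\,\epsilon^{-(r-j)/(2r)}$. For $\beta=0.9$ this is $d\sqrt{T/\epsilon}$.

**Faster decay does not restore $\sqrt T$.** For $\beta>1/3$ and sufficiently small $\epsilon$, the rate is $d(T^\alpha+T^{1-\alpha/(r+1)})$. The best $\alpha$ gives $dT^{(r+1)/(r+2)}$.

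## 4 Predicting $m_t$

[OA] extrapolates past iterates to a point $\hat w_{t+1}$ and evaluates a gradient there. In the online protocol the latest available loss is $\ell_t$, so we read this rule as $m_{t+1}=\nabla\ell_t(\hat w_{t+1})$. On linear losses it returns $g_t$, whatever $\hat w_{t+1}$ is. With $\beta=0.9$, and with $\eta_t$ and $\epsilon$ as in Corollary 1, its worst-case regret over linear losses is therefore $\Theta(dT^{3/4})$.

Appendix C of [OA] instead describes the guess as a weighted average of recent gradients. Any affine combination of a fixed number of recent gradients with bounded weights has order at least one. This includes the regularized extrapolation of Scieur et al. (2016), with $\Gamma$ depending on the window, the regularizer and $d$. Theorem 1 applies to all such rules.

## 5 The hard instances

The instances responsible for the second term of $\Lambda_T$ begin with one gradient of size $N^{-r}$, which sets the scale of $\hat v_t$. Later the gradient is a constant plus a sinusoid of period $N$. The predictor tracks it to accuracy $N^{-r}$, so the step size stays of order $T^{-\alpha}N^r$. Regret then arises in one of three ways.

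- For $\beta>1/3$, the momentum lags by $\kappa>1/2$ rounds, while the optimistic step compensates for only half a round. Regret accumulates throughout the motion.
- For $\beta=1/3$, these effects cancel. Regret comes from reaching the boundary halfway through a step.
- For $0<\beta<1/3$, motion is profitable for the learner. Regret comes from a single round in which the played point leaves the boundary at the wrong time.

## 6 Conclusion

On the cube, with learning rate $\eta/\sqrt t$, only $\beta_1=0$ gives Optimistic-AMSGrad $O(\sqrt T)$ regret uniformly in the stabilizer for every order of extrapolation. Our instances are adversarial and depend on the horizon, so they do not contradict the experiments of [OA]. Tight rates on other domains remain open.

## A Comparison to related works

### A.1 Optimistic and adaptive methods

Without momentum, step sizes driven by guessing errors give regret bounds in terms of those errors (Rakhlin & Sridharan (2013); Mohri & Yang (2016)). Our case $\beta=0$ is a routine variant, included for completeness.

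Wang et al. (2021) analyze a later version of Optimistic-AMSGrad with $\beta_1>0$. That version uses $g_t^2$ in the second moment, and its bound has an extra sum of weighted norms of $g_t-\theta_{t-1}$. Our theorems concern the error-driven version (1).

AdaBelief (Zhuang et al. (2020)) also normalizes by a prediction error, but takes no optimistic step. Its regret bound depends on an assumed lower bound on the second moment.

### A.2 Lower bounds

The counterexamples of Reddi et al. (2018) and Heilman & Mohanty (2026) exploit Adam's non-monotone step sizes. The step sizes in (1) are monotone.

Dagan et al. (2026) use out-of-phase periodic signals to force regret on Optimistic Hedge. Abdelraouf & Shamma (2026) study regret through passivity and frequency response. Our construction for $\beta>1/3$ shares this viewpoint.

### A.3 Borrowed tools

Summing the first identity of (2) by parts is the device of Alacaoglu et al. (2020). The constant $1/3$ appears, through a similar energy estimate, in the inertial proximal method of Alvarez & Attouch (2001). Lemma 2 is a discrete form of the classical Landau–Kolmogorov inequality.

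## B Proof of Theorem 1

All coordinates receive the same gradients. Each estimate below holds in every coordinate, so we work in one coordinate and sum at the end. By (2), we may prescribe $\theta$ in place of $g$.

### B.1 The term $T^\alpha$

Take $g_1=1$, $g_2=-\beta$, $g_t=0$ for $2<t\le T/2$, and $g_t=-1$ afterwards. Then $\theta_t=0$ and $x_t\le0$ for $2\le t\le T/2$.

Since $e_1=1$, we have $E_t\ge\sqrt{1-\beta_2}$ for $t\ge1$. By (3), $h_t$ is bounded. After time $T/2$ all steps are therefore $O(T^{-\alpha})$, so $w_t\le1/2$ for at least $cT^\alpha$ further rounds. Against $u=1$, only round 1 contributes negatively. The regret is at least $cT^\alpha$ for large $T$.

This proves the theorem if $\beta=0$ or $r\le j$. It also does so if $N_T$ is below any fixed constant, since $T^{1-\alpha}\le T^\alpha$. From now on, assume $\beta>0$, $r>j$, and $N_T$ large.

### B.2 One period

Let $N$ be even, let $\vartheta$ be $N$-periodic, and put $I=\{-N/2+1,\dots,N/2\}$. Starting from $y_{-N/2}=0$, define for $t\in I$
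$$y_t=(y_{t-1}-\vartheta_t)_+,\qquad z_t=(y_{t-1}-\vartheta_t+\beta\Delta\vartheta_{t-1})_+,$$
and set $G=\sum_{t\in I}(\vartheta_t+\kappa\Delta\vartheta_t)z_t$. This is (1) on a half-line with unit steps and exact guesses, and $G$ is its regret against the endpoint.

**Lemma 1.** *For every large even $N$ there is a sequence $\vartheta$, equal to a constant plus a sinusoid of period $N$ with coefficients at most one in size, such that*
$$\sum_{t\in I}\vartheta_t\ge cN,\qquad y_{N/2}=0,\qquad\max_{t\in I}\max(y_t,z_t)\le CN^{k-j},\qquad G\ge cN^{1-j}.$$

*Proof for $\beta\ge1/3$.* Take $\vartheta_t=\mu-\cos(2\pi t/N)$ and $\tau=\lfloor N/3\rfloor$. Consider the continuous function
$$F(\mu)=\sum_{-N/2<t\le0}(-\vartheta_t)_+-\sum_{0<t<\tau}\vartheta_t-\frac{\vartheta_\tau}2 .$$
As $N\to\infty$,
$$\frac{2\pi}NF(\mu)\to\sqrt{1-\mu^2}-\mu\arccos\mu+\frac{\sqrt3}2-\frac{2\pi\mu}3.$$
The limit is positive at $\mu=1/2$ and negative at $\mu=\sqrt3/2$. Choose $\mu$ between these values with $F(\mu)=0$.

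Let $s$ be the first index in $I$ with $\vartheta_s<0$, and put $V=\vartheta_\tau\ge1-o(1)$. For $s\le t<\tau$ we have $y_t>0$ and $\Delta y_t=-\vartheta_t$. Moreover $y_{\tau-1}=V/2$, and $y_t=0$ outside $[s,\tau)$. The first three claims follow.

Since $\vartheta_{s-1},\vartheta_s=O(1/N)$, summation by parts gives
$$\sum\vartheta_ty_t=-\tfrac12\sum(\Delta y_t)^2,$$
$$\sum\Delta\vartheta_t\,y_t=\sum\Delta y_{t-1}\Delta y_t+O(N^{-2})=\sum(\Delta y_t)^2-\tfrac12\sum(\Delta^2y_t)^2+O(N^{-2}).$$
At $t=\tau$ and $t=\tau+1$ we have $\Delta^2y_t=V/2+O(1/N)$. Elsewhere $\Delta^2y_t=O(1/N)$. Hence $\sum(\Delta^2y_t)^2=V^2/2+O(1/N)$.

Next, $|z_t-y_t|\le2\pi/N$ always, and
$$z_t-y_t=\beta\Delta\vartheta_{t-1}\mathbf 1[s\le t<\tau]$$
unless $|y_{t-1}-\vartheta_t|\le2\pi/N$. There are only $O(1)$ such exceptions, because $y$ is unimodal, $|\Delta\vartheta|\ge c/N$ near $s$, and $\vartheta\ge c$ from $\tau-1$ on. Therefore
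$$\sum(\vartheta_t+\kappa\Delta\vartheta_t)(z_t-y_t)=\frac\beta2\sum_{s\le t<\tau}(\vartheta_{t-1}^2-\vartheta_{t-2}^2)+O(1/N)=\frac{\beta V^2}2+O(1/N).$$
Altogether,
$$G=\Big(\kappa-\frac12\Big)\sum(\Delta y_t)^2+\Big(\frac\beta2-\frac\kappa4\Big)V^2+O(1/N).\tag{5}$$
If $\beta>1/3$, then $\kappa>1/2$ and $\sum(\Delta y_t)^2\ge cN$, so $G\ge cN$. If $\beta=1/3$, then $G=V^2/24+O(1/N)\ge c$.

*Proof for $0<\beta<1/3$.* Take $\mu=4\beta/(1+3\beta)\in(0,1)$ and
$$\vartheta_t=\sin\frac{\pi(t-1)}N\,\sin\frac{\pi(t+\mu)}N=\frac12\cos\frac{\pi(1+\mu)}N-\frac12\cos\frac{\pi(2t-1+\mu)}N.$$
Its sum over $I$ is $(1/2+o(1))N$. On $I$ it is negative only at $t=0$. Also $\Delta\vartheta_t<0$ for $t\le0$ and $\Delta\vartheta_t>0$ for $t\ge1$.

Put $\omega=\pi^2/N^2$. For fixed $t$ we have $\vartheta_t/\omega\to(t-1)(t+\mu)$. Thus $H_t=\vartheta_t-\beta\Delta\vartheta_{t-1}$ satisfies
$$H_0/\omega\to2\beta\mu,\qquad H_1/\omega\to(1+\beta)\mu/2.$$
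We also have $H_t>0$ for $t<0$. At the first index of $I$ this holds because $\vartheta_t\to1$, and at the others it follows from monotonicity. Hence $z_t=0$ for $t\le0$.

The only nonzero values of $y$ are $y_0=y_1=|\vartheta_0|$, so $z_1/\omega\to(1-\beta)\mu/2$. Round 1 contributes $(\beta\mu^2/2+o(1))\omega^2$ to $G$. Later rounds contribute nonnegative amounts, so $G\ge cN^{-4}$. Finally, $H_t\ge\beta\vartheta_{t-2}\ge\beta\vartheta_0$ for $t\ge2$, so $z_t=O(N^{-2})$. ∎

### B.3 Transfer to the algorithm

Let $N$ be the largest even integer at most $N_T$. Fix a smooth $\chi:\mathbb R\to[0,1]$ that is $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. For a constant $A\in(0,1]$, prescribe
$$\theta_1=(1-\beta)N^{-r},\qquad\theta_t=A\,\chi\!\Big(\frac{t-T/2}N\Big)\vartheta_t\quad(t\ge2).$$

Then $|\Delta^rg_t|\lesssim N^{-r}$, so (3) gives $|e_t|\lesssim N^{-r}$. Also $e_1=N^{-r}\ge\sqrt\epsilon$. Hence $E_t\asymp N^{-r}$ for $t\ge1$, and
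$$a_t\asymp b_t\asymp\bar a:=T^{-\alpha}N^r\qquad(T/2\le t\le T),$$
with constants independent of $A$. Since $\bar aN^{k-j}\le1$, we can fix $A$ so that $|g_t|\le1$ and $Ab_t\max_{I}\max(y,z)\le2$ on this range.

Tile the rounds after $T/2+N+2$ by consecutive translates of $I$ by multiples of $N$. There are $\asymp T/N$ complete blocks. Outside them, only $O(N)$ rounds have a nonzero gradient. For block $l$, define three quantities:

- $a^{(l)}$ is the value of $b_t$ in its first round;
- $\delta_l$ is $a^{(l)}$ minus the value of $a_t$ in its last round;
- $\rho_l\in[0,2]$ is the value of $x+1$ just before the block.

By monotonicity, $\sum_l\delta_l\lesssim\bar a$.

By the choice of $A$, the pair $Aa^{(l)}(y,z)$ is a trajectory on $[0,2]$ with constant step $a^{(l)}$, exact guesses and starting point $0$. Projection is nonexpansive. So within the block, with $z$ indexed periodically,
$$|w_t+1-Aa^{(l)}z_t|\le\rho_l+CN\delta_l+C\bar aN^{-r}.$$
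Summing against $u=-1$ and applying Lemma 1 gives
$$\mathrm{Regret}_T\ge cT\bar aN^{-j}-C\Big(N\sum_l\rho_l+\bar aN^2+T\bar aN^{-r}+N\Big).\tag{6}$$

It remains to bound $\sum_l\rho_l$. Since $y_{N/2}=0$, the constant-step half-line recursion started at $\rho_l$ ends at $(\rho_l-Aa^{(l)}\sum_I\vartheta_t)_+$. Clipping at $2$ can only lower this value. Thus
$$\rho_{l+1}\le(\rho_l-c\bar aN)_++CN\delta_l,$$
and so $\sum_l\min(\rho_l,c\bar aN)\lesssim1+\bar aN$. As $\rho_l\le2$,
$$N\sum_l\rho_l\lesssim N(1+\bar aN)\Big(1+\frac1{\bar aN}\Big)\lesssim\frac1{\bar a}+\bar aN^2.$$

Each of $1/\bar a$, $N$ and $T\bar aN^{-r}$ is at most $T^\alpha$. So is $\bar aN^2=T^{-\alpha}N^{r+2}$, because $r>j$ implies $r+2\le2(r+k-j)$ in all three regimes. Hence (6) gives
$$\mathrm{Regret}_T\ge cT^{1-\alpha}N_T^{r-j}-CT^\alpha.$$
The larger of this bound and that of B.1 is at least $c\Lambda_T$. ∎

## C Proof of Theorem 2

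By convexity, it suffices to bound $R=\sum_tg_t(w_t-u)$ in one coordinate, for $u\in\{-1,1\}$. By symmetry we take $u=-1$. We have $E_t\lesssim1$, and $|e_s|\lesssim E_t$ for $s\le t$.

Condition (4) for $r$ implies (4) for $r+1$ with constant $2\Gamma$. When $\beta>0$, we may therefore assume $r\ge j$.

### C.1 Three lemmas on sequences

**Lemma 2.** *Under (4), $|\Delta^i\theta_t|\lesssim E_t^{i/r}$ for $0\le i\le r$.*

*Proof.* Let $M_i=\max_{s\le t}|\Delta^i\theta_s|$. Then $M_0\le1$. Also $M_r\lesssim E_t$, because $\Delta^r\theta$ is a moving average of $\Delta^rg$. If one $M_i$ vanishes then all do, so assume none does.

Writing an increment of $\Delta^{i-1}\theta$ over $n$ steps as a sum of $n$ differences gives
$$M_i\le\frac{2M_{i-1}}n+\frac{(n-1)M_{i+1}}2.$$
Taking $n=\lceil2\sqrt{M_{i-1}/M_{i+1}}\rceil$ yields $M_i\le2\sqrt{M_{i-1}M_{i+1}}$. So $\log M_i+i^2\log2$ is convex in $i$, which proves the claim. ∎

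**Lemma 3.** *For $i\in\{0,1\}$ and every $\tau\le T$,*
$$\sum_{t\le\tau}|\Delta^i\theta_t|\,|\Delta x_t|\le4+2\sum_{t\le\tau}|\Delta^{i+1}\theta_t|.$$

*Proof.* Split $[1,\tau]$ into maximal runs on which $\theta_t>0$ or $\theta_t\le0$. On a run $[s,s']$ the point $x$ moves monotonically, so $\sum|\Delta x_t|\le2$ there.

Since $\theta_{s-1}$ is zero or has the opposite sign, $\max_{[s,s']}|\theta|\le\sum_{t=s}^{s'}|\Delta\theta_t|$. This settles $i=0$.

On every run but the last, $\Delta\theta_s\,\Delta\theta_{s'+1}\le0$. Hence $\max_{[s,s']}|\Delta\theta|\le\sum_{t=s+1}^{s'+1}|\Delta^2\theta_t|$. The last run contributes at most $4$. ∎

**Lemma 4.** *Let $q_t=0$ for $t\le0$, and let $K>0$. For every $\tau$,*
$$\sum_{t\le\tau}|\Delta q_t|\,\mathbf 1\big[|q_t|\le K|\Delta q_t|\big]\le2(K+1)\sum_{t\le\tau}|\Delta^2q_t|.$$

*Proof.* Let $\Phi(q,p)=\operatorname{sign}(qp)\min\{|q|,(K+1)|p|\}$. It is $(K+1)$-Lipschitz in $p$. The difference $\Phi(q_t,\Delta q_t)-\Phi(q_{t-1},\Delta q_t)$ is nonnegative, and it equals $|\Delta q_t|$ when the indicator is one. By telescoping, the sum of these differences is at most
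$$(K+1)\Big(|\Delta q_\tau|+\sum_{t\le\tau}|\Delta^2q_t|\Big).$$
Finally, $|\Delta q_\tau|\le\sum_{t\le\tau}|\Delta^2q_t|$. ∎

### C.2 An energy inequality

Put $f_t=\kappa|\Delta\theta_t|+\beta|\Delta\theta_{t-1}|+|e_t|$. By (2), $f_t$ bounds both $|h_t-\theta_t|$ and $|g_t-h_t|$. By Lemma 2, $f_t\lesssim E_t^{1/r}$. If $\beta=0$, this holds with $r=1$ and without (4).

**Equalizing the two step sizes.** Let $w_t'=\Pi[x_{t-1}-a_th_t]$. Then $h_t(w_t-w_t')\le0$ and $|w_t-w_t'|\le2(1-a_t/b_t)$. Hence
$$\sum_tg_t(w_t-w_t')\lesssim\sum_tE_t^{1/r}\Big(1-\frac{E_{t-1}}{E_t}\Big)\le r\sum_t\big(E_t^{1/r}-E_{t-1}^{1/r}\big)\lesssim1.$$

**The played point.** Let $\zeta_t=w_t'-x_t$, so that $|\zeta_t|\le\min(2,a_tf_t)$. Optimality of the projection gives $a_th_t\zeta_t\le-(\Delta x_t+\zeta_t)\zeta_t$. Therefore
$$g_t\zeta_t\le L_t:=|\zeta_t|\Big(\frac{|\Delta x_t|}{a_t}+f_t\Big),\qquad L_t\le f_t(|\Delta x_t|+|\zeta_t|).\tag{7}$$

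**The auxiliary point.** Write $\theta_t=-\Delta x_t/a_t-\nu_t$, where $\nu_t(x_t-x)\ge0$ for all $x\in[-1,1]$. Set $Q_t=(\Delta x_t)^2/a_t$ and $W_t=\nu_t(x_t-u)\ge0$. Then
$$\theta_t(x_t-u)=\frac{(x_{t-1}-u)^2-(x_t-u)^2}{2a_t}-\frac{Q_t}2-W_t,$$
and the first terms on the right sum to at most $2/a_T\lesssim T^\alpha$. Also,
$$\sum_t\Delta\theta_t(x_t-u)=\theta_T(x_T-u)-\sum_{t\ge2}\theta_{t-1}\Delta x_t,$$
$$-\theta_{t-1}\Delta x_t\le\frac{\Delta x_{t-1}\Delta x_t}{a_{t-1}}\le\frac{Q_{t-1}+Q_t}2.$$
Combining these estimates with (2) gives
$$R\le CT^\alpha+\sum_t\Big[\big(\kappa-\tfrac12\big)Q_t-W_t+L_t\Big].\tag{8}$$

If $\beta=0$, then $L_t\lesssim a_t|e_t|\lesssim\eta_t$, so $R\lesssim T^\alpha$.

For $\beta>0$, we prove in C.3 that
$$R\lesssim T^\alpha+\sum_{t\le\tau}E_t^{k/r}+\sum_{t>\tau}\eta_tE_t^{j/r-1}\tag{9}$$
for $\tau=0$ and, when $r>j$, for every $\tau\le T$.

This implies the theorem. If $r=j$, take $\tau=0$. If $r>j$, let $\tau$ be the last round with $E_t<N_T^{-r}$, or $0$ if there is none. The last sum is then $O(T^{1-\alpha}N_T^{r-j})$. The first sum is empty if $N_T=\epsilon^{-1/(2r)}$. Otherwise it is at most $TN_T^{-k}=T^{1-\alpha}N_T^{r-j}$.

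### C.3 The three regimes

**Case $\beta>1/3$.** For $t>\tau$, use $Q_t+L_t\lesssim a_t=\eta_t/E_t$. For $t\le\tau$, use $L_t\le4f_t$ and $Q_t\le|\theta_t||\Delta x_t|$. Lemmas 3 and 2 then give (9).

**Case $\beta=1/3$.** The coefficient of $Q_t$ in (8) vanishes. For $t>\tau$, use $L_t\lesssim a_tf_t\lesssim\eta_tE_t^{1/r-1}$.

For $t\le\tau$ we have $r\ge2$, so $f_t\le|\Delta\theta_t|+CE_t^{2/r}$. Thus either $f_t\lesssim E_t^{2/r}$ or $f_t\le2|\Delta\theta_t|$. If $|\theta_t|\ge f_t$, then $h_t$ lies between $0$ and $2\theta_t$, which implies $|\zeta_t|\le|\Delta x_t|$. So (7) gives
$$L_t\lesssim E_t^{2/r}+|\Delta\theta_t||\Delta x_t|+|\Delta\theta_t|\,\mathbf 1\big[|\theta_t|\le2|\Delta\theta_t|\big].$$
Lemmas 3, 4 and 2 now give (9).

**Case $0<\beta<1/3$.** Here $r\ge5$ and $\kappa<1/2$. Put $D_t=Q_t+W_t$ and $\psi_t(s)=\min(a_ts^2,s)$ for $s\ge0$. Note that $\psi_t(Js)\ge J\psi_t(s)$ for $J\ge1$.

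Apply Young's inequality to $|\zeta_t||\Delta x_t|/a_t$, and use $\zeta_t^2/a_t\le f_t|\zeta_t|\le2\psi_t(f_t)$. Then (8) becomes
$$R\le CT^\alpha+C_1\sum_{t:\,\zeta_t\ne0}\psi_t(f_t)-c_1\sum_tD_t.\tag{10}$$

We claim that
$$D_t\ge\tfrac14\psi_t(|\theta_t|)\quad\text{if }\theta_t<0,\text{ or if }\theta_t\ge2f_t\text{ and }\zeta_t\ne0.\tag{11}$$
In the first case, $|\theta_t|=\Delta x_t/a_t+\nu_t$. So either $Q_t\ge a_t\theta_t^2/4$, or $x_t=1$ and $W_t\ge|\theta_t|$. In the second case, $h_t\ge\theta_t/2$. If $x_{t-1}+1\le a_t\theta_t/2$, both $x_t$ and $w_t'$ would equal $-1$, contradicting $\zeta_t\ne0$. Hence $|\Delta x_t|\ge a_t\theta_t/2$. This proves (11).

Fix an integer $J\ge\max(2,36C_1/c_1)$ and let $n=6J$. Assign each round with $\zeta_t\ne0$ to the first of the following four classes that contains it.

*(i) Rounds with $|\theta_t|\ge Jf_t$.* By (11), $\psi_t(f_t)\le4D_t/J$.

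*(ii) Rounds with $t\le n$, $t>T-n$, or $E_{t+n}>2E_t$.* Under the last condition, $f_t\lesssim E_{t+n}^{1/r}-E_t^{1/r}$. By telescoping, this class contributes $O(1)$.

In every remaining round, $a_s\ge a_t/4$ and $|\Delta^3\theta_s|\lesssim E_t^{3/r}$ for $|s-t|\le n$. Put $\sigma_t=|\Delta^2\theta_t|+E_t^{3/r}$. There is then a constant $C_2$ such that
$$|\Delta\theta_s-\Delta\theta_t|+|e_t|\le C_2\sigma_t\quad(|s-t|\le n).$$
Since $\kappa+\beta<1$, it follows that $f_t\le|\Delta\theta_t|+C_2\sigma_t$.

*(iii) Rounds with $|\Delta\theta_t|\ge2C_2\sigma_t$.* For $|s-t|\le n$, the differences $\Delta\theta_s$ have one sign and size at least $f_t/3$. Since $|\theta_t|<Jf_t$, one of $s=t\pm n$ has $\theta_s\le-Jf_t<0$. By (11),
$$\psi_t(f_t)\le4\psi_s(f_t)\le16D_s/J.$$
Each $s$ is used at most twice. So classes (i) and (iii) together contribute at most $(36/J)\sum_tD_t$, which the last term of (10) absorbs.

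*(iv) Rounds with $|\Delta\theta_t|<2C_2\sigma_t$.* Comparing the two terms of $\sigma_t$ gives
$$f_t\lesssim\phi_t:=E_t^{3/r}+|\Delta^2\theta_t|\,\mathbf 1\big[|\Delta\theta_t|\le4C_2|\Delta^2\theta_t|\big]\lesssim E_t^{2/r}.$$
Hence $\psi_t(f_t)\lesssim\lambda_t\phi_t$, where $\lambda_t=\min(1,\eta_tE_t^{2/r-1})$ is non-increasing.

Lemma 4 with $q=\Delta\theta$, together with Lemma 2, gives $\sum_{t\le s}\phi_t\lesssim\sum_{t\le s}E_t^{3/r}$ for every $s$. Abel summation yields
$$\sum_t\lambda_t\phi_t\lesssim\sum_t\lambda_tE_t^{3/r}=\sum_t\min\big(E_t^{3/r},\ \eta_tE_t^{5/r-1}\big).$$
This proves (9), and with it Theorem 2. ∎

## D Discussion of the momentum index

Both [OA] and Wang et al. (2021) build $h_t$ from $\theta_{t-2}$. Suppose one uses $\theta_{t-1}$ instead, so that $h_t-\theta_t=-(1-\beta)e_t$.

Appendix C applies unchanged, and now $|\zeta_t|\le a_t|e_t|\lesssim\eta_t$. Under the hypotheses of Theorem 2, (8) then gives regret $O(dT^\alpha)$ for all $\beta\le1/3$.

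For $\beta>1/3$, the change sets $z=y$ in Lemma 1 and alters only the $V^2$ term of (5). Both theorems therefore hold as stated in that regime. Changing the index repairs small momentum, but it leaves the rates at $\beta_1=0.9$ unchanged.
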